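\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}{Lemma}[section]
\newcommand{\norm}[1]{\left\| #1\right\|}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\dom}{\mathscr{D}}
\numberwithin{equation}{section}

\begin{document}

\title[An energy proof for the BFN method]{A short energy proof of Aalto's theorem on back and forth nudging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Aalto's theorem that back and forth nudging with vanishing gains converges to the initial state minimizing the output error. The system is assumed to be linear and exactly observable, with a bounded output operator and a generator $A$ of a strongly continuous group on a Hilbert space. The feedback is the colocated one multiplied by $e^{At}e^{A^*t}$, and the gains tend to zero and have an infinite sum. The proof rests on one energy inequality, which holds for every positive gain. It treats skew-adjoint generators and essentially skew-adjoint and dissipative generators at once, and the dissipation need not be small.
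\end{abstract}

\maketitle

\section{Introduction}

Suppose that a noisy output of a linear system has been recorded on an interval $[0,T]$, and that the initial state is to be estimated. One may look for the state whose simulated output fits the record best in the least squares sense. One may also run an observer through the record repeatedly in alternating directions, which is the \emph{back and forth nudging} (BFN) method proposed by Auroux and Blum in \cite{AB}.

The two approaches are connected by Aalto in \cite{Aalto16}. For an exactly observable system with a skew-adjoint generator $A$ and a bounded output operator, the BFN estimates with colocated feedback converge to the least squares estimate if the gains satisfy $\sum\kappa_j=\infty$ and $\sum\kappa_j^2<\infty$ \cite[Theorem~3.1]{Aalto16}. The same is true for an essentially skew-adjoint and dissipative (ESAD) generator, if the dissipation is small and the feedback is multiplied by $e^{At}e^{A^*t}$ \cite[Theorem~3.2]{Aalto16}. The proof expands the product of the forward and backward closed loop evolution operators in powers of the gain, to show that it is a contraction. A second expansion controls the noise. In the ESAD case, further perturbation estimates compare $e^{-At}$ with $e^{A^*t}$, and $e^{At}e^{A^*t}$ with a scalar.

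Here all these estimates are replaced by one inequality, Lemma~\ref{lma:energy}, which relates the progress made in one iteration directly to the output error. To obtain it, we transport the observer state back to time zero, differentiate a squared distance, and use the triangle inequality. No expansion in the gain and no stability estimate for the closed loop are needed, and the noise is not treated separately. The method and the earlier work are described in Section~\ref{sec:setup}. In Section~\ref{sec:group} we prove convergence for every exactly observable system with a group generator and a bounded output operator, using Aalto's feedback and gains with $\kappa_j\to0$ and $\sum\kappa_j=\infty$. Both theorems above are special cases, as we check in Section~\ref{sec:special}. An example in Section~\ref{sec:gains} shows that these conditions on the gains cannot be weakened.

Throughout, $\Xs$ and $\Ys$ are real or complex Hilbert spaces, and $\mathcal{L}(\Xs,\Ys)$ is the space of bounded operators between them. We write $\norm{\cdot}_2$ for the norm of $L^2(0,2T;\Ys)$.

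\section{Problem setup and earlier work on the method} \label{sec:setup}

Let $A$ generate a strongly continuous group $e^{At}$ on $\Xs$, and let $C\in\mathcal{L}(\Xs,\Ys)$. We are given a load $f\in L^1(0,T;\Xs)$ and a measurement $y\in L^2(0,T;\Ys)$. Since $y$ is arbitrary, it may contain the effects of both input and output noise. Let $z[x]$ solve $\dot z=Az+f$, $z(0)=x$. The output error of $x\in\Xs$ is
\[
J(x):=\frac12\int_0^T\norm{y(t)-Cz[x](t)}^2dt .
\]
The system is \emph{exactly observable} if, for some $\delta>0$,
\begin{equation} \label{eq:obs}
\int_0^T\norm{Ce^{At}x}^2dt\ge\delta\norm{x}^2\qquad\text{for all }x\in\Xs .
\end{equation}

Put $P(t):=e^{At}e^{A^*t}$. Given gains $\kappa_j>0$ and any first guess $x_1\in\Xs$, the $j$th iteration of the method in \cite{Aalto16} consists of the \emph{forward observer}
\begin{equation} \label{eq:fwd}
\begin{cases}
\dot z_j^+(t)=Az_j^+(t)+f(t)+\kappa_jP(t)C^*\big(y(t)-Cz_j^+(t)\big),\\
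z_j^+(0)=x_j,
\end{cases}
\end{equation}
and the \emph{backward observer}
\begin{equation} \label{eq:bwd}
\begin{cases}
\dot z_j^-(t)=-Az_j^-(t)-f(T-t)+\kappa_jP(T-t)C^*\big(y(T-t)-Cz_j^-(t)\big),\\
z_j^-(0)=z_j^+(T).
\end{cases}
\end{equation}
The next estimate is $x_{j+1}:=z_j^-(T)$. All solutions are mild solutions on $[0,T]$. They exist and are unique by Picard iteration, since the feedback operators are bounded and strongly continuous in $t$.

Subtracting $z[0](t)$ from $z_j^+(t)$, $z[0](T-t)$ from $z_j^-(t)$, and $Cz[0]$ from $y$ removes the load and changes neither $x_j$ nor $J$. We therefore take $f=0$ in the proofs. The same subtraction covers any rougher load for which $z[0]$ is defined and $y-Cz[0]\in L^2(0,T;\Ys)$.

For noise-free data and a fixed feedback, convergence of the method in infinite dimensions is studied in \cite{RTW} by Ramdani \emph{et al.}, and without exact observability in \cite{Haine} by Haine and in \cite{Brivadis} by Brivadis \emph{et al.} Noisy data and vanishing gains are taken up again by Aalto in \cite{Aalto18}, where parameters are estimated together with the state. That proof also uses a first order expansion in the gain.

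The argument below treats BFN as an incremental gradient method in continuous time, and its ingredients are known in discrete time. Convergence to a least squares solution as the step size tends to zero is proved for Kaczmarz's method in \cite{CEG} by Censor \emph{et al.}, and for the cyclic least mean squares (LMS) algorithm in \cite{Luo} by Luo. Lemma~\ref{lma:energy} is modeled on the estimate for one cycle of the incremental subgradient method in \cite{NB} by Nedi\'c and Bertsekas. Its first step, \eqref{eq:energy}, is a continuous version of the energy bounds for LMS in \cite{CLW} by Cesa-Bianchi \emph{et al.} and in \cite{HSK} by Hassibi \emph{et al.} Its second step, \eqref{eq:compare}, is the usual comparison of open and closed loop outputs, found for $y=0$ in \cite[Lemma~2.1]{Aalto18}. The contribution of this note is to combine these ideas into a proof of the theorems of \cite{Aalto16}. None of the results just cited is used in that proof.

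\section{Results}

The following lemma requires neither observability nor a small gain.

\begin{lma} \label{lma:energy}
Let $A$ generate a strongly continuous group, let $C\in\mathcal{L}(\Xs,\Ys)$, and set $M:=2T\sup_{0\le t\le T}\norm{Ce^{At}}^2$. Then for all $j\ge1$ and $x\in\Xs$,
\[
\norm{x_{j+1}-x}^2\le\norm{x_j-x}^2+4\kappa_j\left(J(x)-\frac{J(x_j)}{(1+M\kappa_j)^2}\right).
\]
\end{lma}

\begin{proof}
Write $\kappa=\kappa_j$. We transport both observers back to time zero and join them into one path $\xi$ on $[0,2T]$, leading from $x_j$ to $x_{j+1}$:
\[
\xi(t):=e^{-At}z_j^+(t),\qquad \xi(T+t):=e^{-A(T-t)}z_j^-(t),\qquad 0\le t\le T .
\]
For $t\in[0,2T]$, let $\tau(t):=\min(t,2T-t)$ and $B(t):=Ce^{A\tau(t)}$. The output residuals of the observer and of the fixed state $x$ are
\[
r(t):=y(\tau(t))-B(t)\xi(t)\qquad\text{and}\qquad R_x(t):=y(\tau(t))-B(t)x .
\]
Thus $R_x-r=B(\xi-x)$. Also $\norm{R_x}_2^2=4J(x)$, because $\tau$ runs through $[0,T]$ twice. Since $P(s)=e^{As}e^{A^*s}$, the variation of constants formulas for \eqref{eq:fwd} and \eqref{eq:bwd} read
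\begin{align*}
z_j^+(t)&=e^{At}\Big(x_j+\kappa\int_0^te^{A^*s}C^*r(s)\,ds\Big),\\
z_j^-(t)&=e^{A(T-t)}\Big(\xi(T)+\kappa\int_0^te^{A^*(T-s)}C^*r(T+s)\,ds\Big).
\end{align*}
In other words, $\xi$ is absolutely continuous and $\dot\xi=\kappa B^*r$ almost everywhere on $[0,2T]$. Hence
\[
\frac{d}{dt}\norm{\xi-x}^2=2\kappa\operatorname{Re}\ip{r,R_x-r}\le\kappa\big(\norm{R_x}^2-\norm{r}^2\big),
\]
and integration gives
\begin{equation} \label{eq:energy}
\norm{x_{j+1}-x}^2\le\norm{x_j-x}^2+\kappa\big(4J(x)-\norm{r}_2^2\big).
\end{equation}

Next, $R_{x_j}(t)-r(t)=\kappa B(t)\int_0^tB(s)^*r(s)\,ds$, so the Cauchy--Schwarz inequality yields $\norm{R_{x_j}-r}_2\le M\kappa\norm{r}_2$. By the triangle inequality,
\begin{equation} \label{eq:compare}
4J(x_j)=\norm{R_{x_j}}_2^2\le(1+M\kappa)^2\norm{r}_2^2 .
\end{equation}
Inserting \eqref{eq:compare} into \eqref{eq:energy} proves the lemma.
\end{proof}

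\subsection{Systems with a group generator} \label{sec:group}

Under exact observability, $J$ grows quadratically away from its minimizer. This turns the lemma into a scalar recursion.

\begin{thm} \label{thm:main}
Let $A$ generate a strongly continuous group, let $C\in\mathcal{L}(\Xs,\Ys)$, and assume \eqref{eq:obs}. Let the gains $\kappa_j>0$ satisfy $\kappa_j\to0$ and $\sum_{j=1}^\infty\kappa_j=\infty$. Then, for every $y\in L^2(0,T;\Ys)$, the function $J$ has a unique minimizer $x^o$, and the estimates given by \eqref{eq:fwd} and \eqref{eq:bwd} satisfy $\norm{x_j-x^o}\to0$ for every $x_1\in\Xs$.
\end{thm}

\begin{proof}
By \eqref{eq:obs}, the outputs $Ce^{A\cdot}x$, $x\in\Xs$, form a closed subspace of $L^2(0,T;\Ys)$. Let $Ce^{A\cdot}x^o$ be the orthogonal projection of $y$ onto it. The Pythagorean theorem and \eqref{eq:obs} give
\[
J(x)\ge J(x^o)+\frac\delta2\norm{x-x^o}^2\qquad\text{for all }x\in\Xs,
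\]
so $x^o$ is the unique minimizer. Apply Lemma~\ref{lma:energy} with $x=x^o$, and use this lower bound for $J(x_j)$. For $a_j:=\norm{x_j-x^o}^2$ we obtain
\begin{equation} \label{eq:rec}
a_{j+1}\le(1-\theta_j)a_j+\theta_j\rho_j,
\end{equation}
where
\[
\theta_j:=\frac{2\delta\kappa_j}{(1+M\kappa_j)^2},\qquad \rho_j:=\frac{2J(x^o)}{\delta}\big((1+M\kappa_j)^2-1\big).
\]
The assumptions on the gains imply $\theta_j\to0$, $\rho_j\to0$, and $\sum\theta_j=\infty$.

The last step is standard. Given $\epsilon>0$, choose $N$ so that $\theta_j\le1$ and $\rho_j\le\epsilon$ for $j\ge N$. For such $j$ we have $a_{j+1}-\epsilon\le(1-\theta_j)(a_j-\epsilon)$, and therefore
\[
a_{j+1}-\epsilon\le a_N\prod_{i=N}^j(1-\theta_i)\le a_N\exp\Big(-\sum_{i=N}^j\theta_i\Big)\longrightarrow0 .
\]
As $\epsilon$ was arbitrary, $a_j\to0$.
\end{proof}

\subsection{Systems with skew-adjoint or ESAD generator} \label{sec:special}

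Square summable gains tend to zero, so the next statement contains Theorems~3.1 and~3.2 of \cite{Aalto16}.

\begin{thm} \label{thm:special}
Let the generator $A$ satisfy $\dom(A^*)=\dom(A)$ and $A+A^*=-Q$, where $Q\ge0$ is a bounded operator of any norm. Let $C\in\mathcal{L}(\Xs,\Ys)$ satisfy \eqref{eq:obs}, and let $\kappa_j>0$, $\kappa_j\to0$, and $\sum_{j=1}^\infty\kappa_j=\infty$. Then the estimates $z_j^+(0)$ given by \eqref{eq:fwd} and \eqref{eq:bwd} converge in norm to the minimizer of $J$. If $Q=0$, the feedback in both observers is the colocated feedback $\kappa_jC^*$.
\end{thm}

\begin{proof}
The operator $A+Q/2$ is skew-adjoint, so it generates a unitary group by Stone's theorem. A bounded perturbation of a group generator is a group generator (for both facts, see \cite[Sections~1.6, 1.10, and~3.1]{Pazy}). Thus $A$ generates a group, and Theorem~\ref{thm:main} applies. If $Q=0$, then $e^{At}$ is unitary and $P(t)=I$.
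\end{proof}

No bound on $\norm{Q}$ is needed because the error is always measured at time zero, where the equation $\dot\xi=\kappa B^*r$ has the same form for every generator. The removal of the condition $\sum\kappa_j^2<\infty$ is due only to the final scalar step, which could be applied to the recursion in \cite{Aalto16} as well. That recursion has a remainder of order $\kappa_j^2$ for the error itself, whereas \eqref{eq:rec} has one for the squared error. It is therefore the better starting point for convergence rates, which are not part of the theorems considered here.

\subsection{The conditions on the gains} \label{sec:gains}

Both conditions are necessary already for a scalar system. Take $\Xs=\Ys=\mathbb{R}$, $A=0$, $C=1$, $f=0$, and $T=2$. Let $y=1$ on $[0,1)$ and $y=-1$ on $[1,2]$, so that $x^o=0$. During one iteration the observers meet the values $1,-1,-1,1$, each for one unit of time. With $q_j:=e^{-\kappa_j}$, this gives
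\[
x_{j+1}=q_j^4x_j+(1-q_j)(q_j^3-q_j^2-q_j+1)=q_j^4x_j+(1-q_j)^3(1+q_j).
\]
If $x_j\to0$, then $q_j\to1$, that is, $\kappa_j\to0$. Moreover, the $j$th iteration multiplies the difference between two runs by $e^{-4\kappa_j}$. Convergence to $x^o$ from every first guess thus forces $\sum\kappa_j=\infty$.

\end{document}
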